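\documentclass[runningheads]{llncs}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Polynomial Estimators for Submodular Objectives\\ of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial Estimators at Arbitrary Depth}
\institute{}
\maketitle

\begin{abstract}
We study the submodular objectives that are built from modular functions by repeatedly taking expectations and applying concave utilities. They include the usual objectives of stochastic summarization, influence maximization, facility location and caching, and all deep submodular functions with non-negative weights. Fix $\eps>0$. We show that every such objective on $n$ elements agrees on every set, up to a factor $1\pm\eps$, with a polynomial of degree $n^{1/2+o(1)}$, and also with a polynomial that has $\exp(n^{o(1)})$ terms. Neither bound depends on the depth or size of the objective, and the utilities need not be smooth. The exponent $1/2$ is optimal, and general monotone submodular functions require degree $\Omega(n)$ and $2^{\Omega(n)}$ terms. Both estimators come from an algorithm that evaluates the objective at an unknown set $S$ by asking $(\log n)^{O(\log\log n)}$ questions of the form ``does $S$ intersect $A$?''.
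\end{abstract}

\section{Introduction}
Many selection problems in data mining ask for a set $S\subseteq V$ that maximizes an expectation $f(S)=\E_{z\sim P}[f_z(S)]$ of monotone submodular functions \cite{karimi,mokhtari}. The standard methods work with the \emph{multilinear relaxation} of $f$, i.e., its mean over a random set with independent elements \cite{calinescu}, and they estimate this mean by sampling sets. \"Ozcan and Ioannidis \cite{source}, building on \cite{mahdian,taylor}, avoid this sampling. They replace $f_z$ by a polynomial that is close to it on every set, and whose relaxation has a closed form.

Every set function is a polynomial with $2^n$ terms, so the issue is which objectives have \emph{small} polynomial estimators. The construction in \cite{source} expands one analytic utility in a Taylor series, and its authors ask for systematic constructions that reach further. Their four applications suggest how far one might hope to go. Each is assembled from modular functions by two operations, averaging and applying a concave utility. Both operations preserve monotone submodularity, so they can be repeated at will. This produces multi-stage stochastic objectives, and the \emph{deep submodular functions} of \cite{bilmes,dolhansky}.

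Expanding one utility at a time fails on this class. Degrees multiply from layer to layer, so the resulting bound is trivial after $\log_2 n$ layers, where $n=|V|$. Utilities such as $\min\{s,1\}$ and $\sqrt{s}$ are not analytic. Moreover, an objective may have any number of layers and gates, and may use each variable any number of times. We show that small estimators exist nonetheless. Our contributions are as follows.
\begin{itemize}
\item We give a randomized algorithm that evaluates any such objective at an unknown set $S$, within a factor $1\pm\eps$, by testing whether $S$ intersects chosen sets. For fixed $\eps$ it makes $(\log n)^{O(\log\log n)}$ tests, whatever the depth and size of the objective.
\item We turn this algorithm into an estimator of degree $n^{1/2+o(1)}$ and an estimator with $\exp(n^{o(1)})$ terms. At fixed depth and accuracy, we show that $O(n^2)$ terms suffice.
\item We show that the exponent $1/2$ is optimal, and that these bounds fail for general monotone submodular functions.
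\item We deduce that the whole class can be agnostically learned, under any distribution, in time $\exp(n^{1/2+o(1)})$, and evaluated on distributed data with $n^{o(1)}$ bits per party.
\end{itemize}

\section{Related Work}
Taylor estimators were introduced for cache networks by Mahdian et al.~\cite{mahdian}, extended to analytic functions of multilinear functions by \"Ozcan et al.~\cite{taylor}, and combined with stochastic continuous greedy \cite{mokhtari} in \cite{source}. Deep submodular functions are due to Dolhansky and Bilmes \cite{dolhansky}. Bilmes and Bai \cite{bilmes} show that they include laminar matroid ranks and that the class grows strictly with depth, and Bai et al.~\cite{bai} study their maximization. Sampling methods for nested expectations and optimal stopping appear in \cite{goldberg,sen}.

Coverage functions have $(1\pm\eps)$-sketches of polynomial size \cite{sketch}, while general submodular functions do not \cite{balcan}. Devanur et al.~\cite{devanur} approximate a single truncated modular function by a coverage function within $e/(e-1)$, and show that this factor is tight. Coverage functions alone therefore cannot give accuracy $1\pm\eps$, even at depth one. Bounded submodular functions are close in $\ell_2$ to polynomials of degree $O(1/\eps^2)$ under the uniform distribution \cite{cheraghchi,feldman}, but such a polynomial can be far off on particular sets, including the maximizer. Yaroslavtsev and Zhou \cite{yaroslavtsev} study linear sketches with additive error for several classes of valuations. For Boolean functions, read-once AND--OR formulas of any depth have approximate degree $O(\sqrt n)$ \cite{reichardt}. Once variables are reused, constant-depth circuits can require nearly linear degree \cite{bun}. We know of no earlier sublinear bound on the uniform approximate degree of deep submodular functions.

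Our proof draws on several known ideas. Lyons \cite{lyons} relates the probability that a random subtree meets a set to flows in the tree. We build our random subtrees by a form of the union-by-size rule. Raising flows geometrically and freezing nearly tight constraints is standard for packing problems \cite{kuhn,luby}, and simulating such rounds by recursive queries follows Parnas and Ron \cite{parnas}. Applied directly, that scheme uses order $\log n$ rounds and inspects every constraint on a path. Our main work is to reduce the number of rounds to $O(\log\log n)$ and to remove the dependence on path length.

\section{Technical Preliminary}
\subsubsection{Submodularity.}
Let $V=\{1,\ldots,n\}$, $n\ge2$. We identify $S\subseteq V$ with its indicator $\vc x\in\{0,1\}^n$. A function $f:2^V\to\reals_+$ is \emph{submodular} if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$, and \emph{monotone} if adding elements never lowers it. If $f$ has both properties and $f(\emptyset)=0$, then for non-empty $S$,
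\begin{equation}\label{eq:single}
\max_{i\in S}f(\{i\})\le f(S)\le n\max_{i\in S}f(\{i\}).
\end{equation}

\subsection{Problem Definition}
A \emph{utility} is a concave non-decreasing $h:\reals_+\to\reals_+$ with $h(0)=0$.
\begin{definition}
Let $\D_0$ consist of the functions $\sum_i w_ix_i$ with $w_i\ge0$. Let $\D_{d+1}$ be the closed convex cone generated by the functions $h\circ f$, where $f\in\D_d$ and $h$ is a utility. The class $\D$ of \emph{deep objectives} is the closure of $\bigcup_d\D_d$.
\end{definition}
Deep objectives are monotone and submodular, and vanish on $\emptyset$. (The definition in \cite{bilmes} also allows a final signed modular term, which is already a polynomial of degree one.) A closed convex subset of $\reals^{2^n}$ contains the mean of every integrable distribution on it. Hence $\E_{z\sim P}[f_z]$ lies in $\D$, or in $\D_d$, whenever every $f_z$ does and the mean is finite. All our bounds thus apply to the entire expectation, as well as to each sample $f_z$.

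Every utility reduces to truncations. Let $0=\tau_0<\dots<\tau_m$ be the values of $f$, let $\sigma_j$ be the slope of the chord of $h$ over $[\tau_{j-1},\tau_j]$, and set $\sigma_{m+1}=0$. Then
\begin{equation}\label{eq:trunc}
h\circ f=\textstyle\sum_{j=1}^m(\sigma_j-\sigma_{j+1})\min\{f,\tau_j\},
\end{equation}
and all coefficients are non-negative.

\subsection{Polynomial Estimators and the Multilinear Relaxation}
A \emph{term} is a monomial $\chi_A(\vc x)=\prod_{i\in A}(1-x_i)$, where $A\subseteq V$. A \emph{coverage function} is a non-negative combination of the functions $1-\chi_A$. A polynomial $\hat f=\sum_A a_A\chi_A$, with coefficients of either sign, is an \emph{$\eps$-estimator} of $f$ if
\begin{equation}\label{eq:est}
|\hat f(S)-f(S)|\le\eps f(S)
\end{equation}
for all $S\subseteq V$. The multilinear relaxation of $f$ is $G(\vc y)=\E_{\vc x\sim\vc y}[f(\vc x)]$, where the $x_i$ are independent bits with means $y_i$. Since $\E_{\vc x\sim\vc y}[\chi_A(\vc x)]=\chi_A(\vc y)$, an $\eps$-estimator gives the relaxation without sampling, as in \cite{source,taylor}:
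\[
|\hat f(\vc y)-G(\vc y)|\le\eps\,G(\vc y)\qquad\text{for all }\vc y\in[0,1]^n.
\]

\subsection{OR Queries}
An \emph{OR query} to an unknown set $S$ names a set $A$ and learns whether $A\cap S\neq\emptyset$, i.e., the value of $\chi_A(S)$. Our query algorithms know $f$, may be adaptive, and are charged only for queries. We use two known results on the degree of one such query.
\begin{lemma}\label{lem:or}
(a) \cite{buhrman,kahn} For $k\ge1$ and $0<\zeta<1/2$, there is a univariate polynomial $\varphi$ of degree $O(\sqrt{k\log(1/\zeta)})$ with $|\varphi(0)-1|\le\zeta$ and $|\varphi(t)|\le\zeta$ for $t=1,\ldots,k$.

(b) \cite{nisan} A polynomial within $1/3$ of the OR of $k$ bits on $\{0,1\}^k$ has degree $\Omega(\sqrt k)$.
\end{lemma}

\section{Main Results}
Throughout, $0<\eps\le1/2$ and
\[
Q(n,\eps)=\exp\Big(\frac{C_0}{\eps}\ln^2\frac{\ln 6n}{\eps}\Big),
\]
where $C_0$ is a sufficiently large absolute constant. For fixed $\eps$ this is $(\log n)^{O(\log\log n)}$. It remains $n^{o(1)}$ for $\eps\ge(\log n)^{-c}$, for any constant $c<1$.

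\subsection{Evaluation with Few Queries}
\begin{theorem}\label{thm:query}
For every $f\in\D$ there is a randomized algorithm that makes at most $Q(n,\eps)$ OR queries to $S$ and, for every $S\subseteq V$, returns a value within $\eps f(S)$ of $f(S)$ with probability at least $2/3$.
\end{theorem}
We prove this in App.~\ref{app:query}, in three steps.

First, we write $f(S)$ as a maximum flow in a tree whose leaves are labeled by elements. Each node gets a random subtree, drawn independently of $S$, in which a leaf with label in $S$ \emph{fires} with probability $\delta=\Theta(\eps/\log n)$. The \emph{load} of a node is the probability that its subtree fires. We arrange that flow passes a node almost without loss while its load is below $\delta$. No load exceeds $1$. Each node thus imposes a capacity that takes effect somewhere between loads $\delta$ and $1$, whereas the true capacity corresponds to $\delta$.

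Second, we close this gap in rounds, lowering a threshold geometrically from $1$ to about $\delta$. A node whose load reaches the threshold is \emph{frozen}: its output is thinned to load about $\delta$ and never changes again. A frozen node stays below all later thresholds, so errors do not compound across rounds or layers. Only $O(\eps^{-1}\log(1/\delta))$ rounds are needed. Each measures loads by sampling the previous rounds, which multiplies the cost by a polylogarithmic factor.

Third, a path may be too long for all its nodes to be measured. We give each node a random \emph{probe} set, and measure the node only if its probe meets $S$. The probes are chosen so that the capacities of unmeasured nodes hold automatically. A rare false positive at each measured node limits the number of measurements.

\subsection{Polynomial Estimators}
\begin{theorem}\label{thm:main}
Let $f\in\D$.
\begin{enumerate}
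\item[(a)] $f$ has an $\eps$-estimator with at most $2^{Q(n,\eps)}$ terms.
\item[(b)] For each $1\le k\le n$, some polynomial of degree at most $\sqrt k\,Q(n,\eps)$ satisfies \eqref{eq:est} on all sets of size at most $k$. In particular, for fixed $\eps$, $f$ has an $\eps$-estimator of degree $n^{1/2+o(1)}$.
\end{enumerate}
\end{theorem}
The proof is in App.~\ref{app:main}. When the depth is bounded, a shorter argument (App.~\ref{app:bounded}) gives polynomially many terms.
\begin{theorem}\label{thm:bounded}
Every $f\in\D_d$ has an $\eps$-estimator with at most $C(d,\eps)\,n^2$ terms, where $C(d,\eps)$ depends only on $d$ and $\eps$.
\end{theorem}
For comparison, the order-$L$ Taylor estimator of \cite{source} applies to one sample $h(g_z)$ with $h$ analytic, and can have $m^{\Theta(L)}$ terms when $g_z$ has $m$ terms. It converges faster in $\eps$ where it applies. Our estimators need no smoothness, have relative error, and do not grow with the description of $f$ or the support of $P$.

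These theorems bound the size of an estimator. They do not bound the time needed to construct it, and the estimator need not be submodular. We do not claim a faster maximization algorithm.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
(a) For $\eps\le1/3$, the function $\min\{|S|,1\}\in\D_1$ requires degree $\Omega(\sqrt k)$ in Thm.~\ref{thm:main}(b).

(b) For all large $n$, there is a matroid rank function whose $\frac1{20}$-estimators all have $2^{\Omega(n)}$ terms and degree $\Omega(n)$.
\end{theorem}
Part (a) is Lem.~\ref{lem:or}(b). Part (b) is a counting argument in the style of \cite{balcan}, given in App.~\ref{app:lower}. Thus the worst-case degree has exponent $1/2$ at depth one and at unbounded depth alike, and exponent $1$ for general monotone submodular functions.

\subsection{Learning and Distributed Evaluation}
The next algorithm needs only the existence of low-degree estimators.
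\begin{corollary}
Let $(S,b)$ follow any distribution with $|S|\le k$ and $b\in[0,1]$. From i.i.d.\ examples, in time $n^{O(\sqrt k\,Q(n,\eps))}$, one can find with probability $2/3$ a function $p$ such that
\[
\E|p(S)-b|\le\inf_{f\in\D,\ f\le1}\E|f(S)-b|+2\eps .
\]
\end{corollary}
\begin{proof}
We use the $\ell_1$ regression of Kalai et al.~\cite{kalai}. The polynomials of degree at most $\sqrt k\,Q$ form a space of dimension $M=n^{O(\sqrt kQ)}$. Minimize the empirical absolute loss over this space by linear programming, and clip the result to $[0,1]$. By Thm.~\ref{thm:main}(b), its empirical loss exceeds that of any $f\in\D$ with $f\le 1$ by at most $\eps$. The clipped polynomials have pseudo-dimension at most $M$. So with $\mathrm{poly}(M,1/\eps)$ examples, empirical and true losses differ by at most $\eps/3$ for all of them, and for one fixed $f$ within $\eps/3$ of the infimum. \qed
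\end{proof}
\begin{corollary}
Suppose $m$ parties know $f\in\D$, share randomness, and hold sets $S_1,\ldots,S_m$. They can compute $f(S_1\cup\dots\cup S_m)$ within a factor $1\pm\eps$, with probability $2/3$, by broadcasting $Q(n,\eps)$ bits each.
\end{corollary}
\begin{proof}
One bit from each party answers an OR query to the union. \qed
\end{proof}

\section{Problem Examples}
Tab.~\ref{tab:examples} lists the four applications of \cite{source} and two of unbounded depth. All six have estimators of degree $n^{1/2+o(1)}$.

\begin{table}[ht]
\centering
\caption{Deep objectives, and the size of their estimators for fixed $\eps$.}\label{tab:examples}
\begin{tabular}{|l|c|c|}
\hline
Problem & Depth & Terms\\ \hline
Data summarization (SM) & $1$ & $O(n^2)$\\
Influence maximization (IM), facility location (FL) & $2$ & $O(n^2)$\\
Cache networks (CN) & $2$ & $O(n^2)$\\
Hierarchical summarization (HS) & any & $\exp(n^{o(1)})$\\
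Multi-stage objectives (MS) & any & $\exp(n^{o(1)})$\\ \hline
\end{tabular}
\end{table}

\subsection{Summarization, Influence, Facility Location and Caching}
In SM, $f_z$ is a sum of utilities of modular functions. In IM and FL, $f_z=h(g_z)$ for a coverage function $g_z$, and $g_z\in\D_1$ because $1-\chi_A=\min\{1,\sum_{i\in A}x_i\}$. In all three, the logarithmic utility of \cite{source} may be replaced by any utility, which may depend on $z$. In CN, $f_z=H(\bar s_z)-H(\bar s_z-g_z)$. Here $\bar s_z<1$ is the traffic on edge $z$ with empty caches, the traffic $g_z$ saved by caching is a coverage function, and $H(s)=s/(1-s)$. As $H$ is convex and increasing, $f_z$ is a utility of $g_z$.

\subsection{Hierarchical Summarization (HS) \cite{bilmes}}
Topics form a directed acyclic graph above the tokens. The score of a topic is a utility of a non-negative combination of the scores of its subtopics, and the objective is the score of the top topic. Laminar matroid ranks are the special case of a tree with unit weights and truncations.

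\subsection{Multi-stage Objectives (MS)}
Let $z_{1:t}$ be the history of a random process with finite horizon. Set $F=0$ after the last stage, and
\[
F(\vc x;z_{1:t})=h_{z_{1:t}}\Big(\vc w_{z_{1:t}}^{\top}\vc x+\E\big[F(\vc x;z_{1:t+1})\mid z_{1:t}\big]\Big),
\]
with non-negative weights and finite expectations. When the utilities are truncations, $F$ is the optimal cost of a stopping problem whose running costs are set by $\vc x$. Our bounds do not depend on the horizon or on the state space.

\section{Conclusions}
Averaging and concave utilities, however often they are repeated, raise the worst-case degree of a polynomial estimator by only a factor $n^{o(1)}$ over that of a single OR. Two questions remain open. One is whether polynomially many terms suffice at unbounded depth. The other is whether small estimators can also approximate the gradient well enough for stochastic continuous greedy, at an accuracy that does not depend on $n$ or on the matroid rank.

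\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}
Fix $\eta\in(0,1/10]$. At the end we take $\eta=\eps/100$.

\subsection{Capacity Trees}
A \emph{capacity tree} is a finite tree with root $v_0$, a capacity $c_v>0$ at each node, and a label in $V$ at each leaf. Labels may repeat. We write $\ch(v)$ for the children of $v$, and $m_v$ for the total capacity of the leaves in the subtree of $v$. For a set $E$ of leaves, define
\[
f_v[E]=c_v\vc 1[v\in E]\ \text{ at leaves},\qquad
f_v[E]=\min\Big\{c_v,\sum_{u\in\ch(v)}f_u[E]\Big\}\ \text{ at internal nodes}.
\]
Let $L_S$ be the set of leaves with label in $S$. The tree \emph{computes} the function $S\mapsto f_{v_0}[L_S]$. Call a function \emph{elementary} if it is obtained from $x_1,\ldots,x_n$ by finitely many non-negative combinations and truncations $f\mapsto\min\{f,\tau\}$, $\tau>0$.

\begin{lemma}\label{lem:tree}
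(a) For every $f\in\D$ there is an elementary $f'$ with $|f'-f|\le\eta f$.

(b) If $f\not\equiv0$ is elementary and $\tau>0$, then $\min\{f,\tau\}$ is computed by a capacity tree with $c_{v_0}\le\tau$ in which
\begin{equation}\label{eq:regular}
c_v\le\textstyle\sum_{u\in\ch(v)}c_u\ \text{ at internal nodes},\qquad c_v\le m_v\le nc_v\ \text{ at all nodes}.
\end{equation}
\end{lemma}
\begin{proof}
(a) The closure of the elementary functions is a closed convex cone that is stable under truncations. By \eqref{eq:trunc}, it contains $\D$. Let $f_j\to f$ with $f_j$ elementary, and let $V_0=\{i:f(\{i\})=0\}$. The functions $f_j(S\setminus V_0)$ are elementary and converge to $f(S\setminus V_0)=f(S)$. They vanish for $S\subseteq V_0$, and $f$ is positive on all other sets. So a large $j$ works.

(b) Call a tree \emph{regular} if it satisfies the first inequality of \eqref{eq:regular} and, for all $v$ and $i$, the leaves labeled $i$ in the subtree of $v$ have total capacity at most $c_v$. A regular tree satisfies all of \eqref{eq:regular}, and its value on $\{i\}$ is the total capacity of its leaves labeled $i$. We show by induction that elementary functions have regular trees, using the empty tree for $0$.

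A variable is a single leaf. For a positive multiple, scale all capacities. For a sum, join the trees under a new root whose capacity is the sum of their root capacities.

For a truncation, let $H=\{i:f(\{i\})>\tau\}$. By monotonicity,
\[
\min\{f(S),\tau\}=\min\{\tau,\ f(S\setminus H)+\tau|S\cap H|\}.
\]
In a regular tree for $f$, delete the leaves with label in $H$ and the internal nodes left without leaves. Then, from the bottom up, lower each internal $c_v$ to $\min\{c_v,\sum_{u\in\ch(v)}c_u\}$. This gives a regular tree for $f(S\setminus H)$. Place it under a new root, together with one leaf of capacity $\tau$ for each $i\in H$. As root capacity take the smaller of $\tau$ and the total capacity of the children. Every label now has total leaf capacity at most $\tau$, so the new tree is regular. \qed
\end{proof}
Until Sec.~\ref{app:relative}, fix a tree satisfying \eqref{eq:regular}.

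\subsection{Random Configurations}
A \emph{configuration} at a leaf $v$ is a single copy of $v$. A configuration at an internal node $v$ is a copy of $v$ placed above a non-empty list of configurations at children of $v$. A child may be used several times in the list. A configuration $T$ is thus an ordered tree of copies, and its \emph{size} $|T|$ is its number of leaves.

We define, from the bottom up, a finitely supported measure $\mu_v$ of total mass $c_v$ on the configurations at $v$. At a leaf it is a point mass. At an internal node, start from $\nu=\sum_{u\in\ch(v)}\mu_u$, viewed as a measure on lists of length one. Its mass $M$ is at least $c_v$. While $M>c_v$, perform the following \emph{merge}:
\begin{enumerate}
\item Write $\nu=\nu_1+\nu_2+\nu_3$, where each part has mass $M/3$ and the parts are in non-decreasing order of size. Atoms may be split.
\item Let $t=\min\{M/3,M-c_v\}$. Scale $\nu_1$ and $\nu_2$ down so that each loses mass $t$.
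\item Add mass $t$ distributed as the concatenation $T_1T_2$, where $T_1$ and $T_2$ are independent draws from the normalized $\nu_1$ and $\nu_2$ of step 1.
\end{enumerate}
A merge lowers $M$ to $\max\{2M/3,c_v\}$, so the procedure ends. The final $\nu$ is $\mu_v$. A \emph{random configuration at $v$} is a draw from $\mu_v/c_v$. Set
\[
\alpha=\eta/\ln(6n),\qquad \delta_0=\alpha/6,\qquad \omega(T)=|T|^{\alpha}.
\]

\begin{lemma}\label{lem:merge}
Every configuration in the support of $\mu_v$ has $1\le\omega(T)\le e^{\eta}$. Let $v$ be internal, and let $\pi$ map configurations at children of $v$ to $[0,1]$. Extend it to lists by $\pi(T)=1-\prod_{T'\in T}(1-\pi(T'))$. Then
\begin{align}
\int\pi\,d\mu_v&\le\min\Big\{c_v,\sum_{u\in\ch(v)}\int\pi\,d\mu_u\Big\},\label{eq:up}\\
\int\omega\pi\,d\mu_v&\ge\min\Big\{\delta_0c_v,\sum_{u\in\ch(v)}\int\omega\pi\,d\mu_u\Big\}.\label{eq:down}
\end{align}
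\end{lemma}
\begin{proof}
Merges preserve $\int|T|\,d\nu$, so by induction this integral is $m_v$. As $\nu_3$ has mass $M/3$, every size in $\nu_1$ or $\nu_2$ is at most $3m_v/M\le3n$. Hence no size above $6n$ is ever created, and $\omega\le(6n)^\alpha=e^\eta$.

Inequality \eqref{eq:up} follows from $\pi\le1$ and $\pi(T_1T_2)\le\pi(T_1)+\pi(T_2)$.

For \eqref{eq:down}, consider one merge and let $\theta=\E[\pi(T_2)]$. Since $|T_1T_2|\ge2|T_1|$,
\[
\omega(T_1T_2)\pi(T_1T_2)\ge\omega(T_2)\pi(T_2)+2^{\alpha}\omega(T_1)\pi(T_1)\big(1-\pi(T_2)\big).
\]
Suppose $\theta\le\alpha/2$. Then $2^\alpha(1-\theta)\ge1$, because $2^{-\alpha}\le1-\alpha/2$ on $[0,1]$. By independence of $T_1$ and $T_2$, the merge does not decrease $\int\omega\pi\,d\nu$. Suppose instead $\theta>\alpha/2$. The rest of $\nu_2$ and the new lists then contribute at least $(M/3-t)\theta+t\theta\ge\delta_0c_v$. So after each merge the integral is at least the smaller of its previous value and $\delta_0c_v$. \qed
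\end{proof}
Let $\pi$ indicate that a configuration contains a copy of a leaf in $E$. Induction with \eqref{eq:up} and \eqref{eq:down}, and the bound $\omega\le2$, give
\begin{equation}\label{eq:hit}
\tfrac12\delta_0f_v[E]\le\mu_v\{T:T\text{ contains a copy of a leaf in }E\}\le f_v[E].
\end{equation}

\subsection{Levels and Exits}
The \emph{level} of $v$ is $\ell(v)=\lfloor\log_{1+\eta}(m_v/c_v)\rfloor$. By \eqref{eq:regular}, there are at most $J=1+\lfloor\log_{1+\eta}n\rfloor$ levels, although the level may rise and fall any number of times along a path. Put $\bar c_v=m_v(1+\eta)^{-\ell(v)}$, so that $c_v\le\bar c_v\le(1+\eta)c_v$.

A proper descendant $w$ of $v$ is \emph{inner to $v$} if every node on the path from $v$ to $w$, other than $v$, has level below $\ell(v)$. The \emph{exits} $E(v)$ are the leaves inner to $v$. The \emph{boundary} $B(v)$ consists of the topmost proper descendants of $v$ that are not inner to $v$. We use three facts.
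\begin{enumerate}
\item[(F1)] $\sum_{w\in B(v)}\bar c_w\le\bar c_v$. Indeed, the nodes of $B(v)$ have disjoint subtrees and levels at least $\ell(v)$.
\item[(F2)] Every node is inner to at most $J$ nodes, since these nodes have distinct levels.
\item[(F3)] If $u$ is inner to $v$, then $E(u)\subseteq E(v)$, since $\ell(u)<\ell(v)$.
\end{enumerate}
The next lemma lets us add, at every node, a small supply proportional to the flow from its exits.
\begin{lemma}\label{lem:exit}
For a set $E$ of leaves, let $g_v[E]=f_v[E]$ at leaves and, at internal nodes,
\[
g_v[E]=\min\Big\{c_v,\ \frac{\eta}{J}f_v[E\cap E(v)]+\sum_{u\in\ch(v)}g_u[E]\Big\}.
\]
Then $g_v[E]\le(1+\eta)f_v[E]$ for every $v$.
\end{lemma}
\begin{proof}
Descend from $v$ along all branches, stopping at leaves and at nodes $w$ with $f_w[E]=c_w$. Let $\Gamma$ be the set of stopping nodes with $f_w[E]=c_w$, and let $I$ be the set of nodes passed without stopping. Unrolling the two recursions gives
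\[
f_v[E]=\sum_{w\in \Gamma}c_w,\qquad g_v[E]\le\sum_{w\in \Gamma}c_w+\frac\eta J\sum_{u\in I}f_u[E\cap E(u)].
\]
Let $u\in I$. Every leaf of $E\cap E(u)$ lies in the subtree of some $w\in \Gamma$ strictly below $u$, and this $w$ is inner to $u$ because the leaf is. So $f_u[E\cap E(u)]$ is at most the total capacity of the nodes of $\Gamma$ inner to $u$. Sum over $u\in I$ and apply (F2). \qed
\end{proof}

\subsection{The Freezing Process}
Let $\lambda_r=(1+\eta)^{-r}$ and
\begin{gather*}
R=\lceil\log_{1+\eta}(1/\delta_0)\rceil,\qquad \delta=\lambda_{R+2},\qquad K=\Big\lceil\frac{4}{\eta\delta_0\lambda_R}\Big\rceil,\\
\gamma=\frac{\eta\lambda_R}{KJ},\qquad N=\Big\lceil\frac{2\ln(Rn/\gamma)}{\eta^2\delta^2}\Big\rceil .
\end{gather*}
Note that $\delta_0/2\le\delta\le\delta_0$ and $\gamma\le\delta$.

Fix $S$. For each copy $o$ in a configuration we define random output bits $X_0(o),\ldots,X_R(o)$, one per round. If $o$ is not a leaf, its input bit $Y_r(o)$ is the OR of $X_r$ over its children. Let $p_r(v)$ and $s_r(v)$ be the probabilities that $X_r=1$ and that $Y_r=1$ at the root of a random configuration at $v$.

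The definition is by induction on the height of the copied node. Each copy uses its own fresh randomness, which is independent of the configuration.

\smallskip\noindent\textbf{Leaves.} A copy $o$ of a leaf labeled $i$ has \emph{probe} $A_o=\{i\}$ and a \emph{coin} that equals $1$ with probability $\delta$. Any copy, leaf or not, is \emph{active} if $A_o\cap S\ne\emptyset$. For all $r$, we set $X_r(o)=1$ exactly when $o$ is active and its coin is $1$.

\smallskip\noindent\textbf{Internal nodes.} A copy $o$ of an internal node $v$ draws the following independently.
\begin{itemize}
\item A \emph{probe} $A_o$. Draw $K$ random configurations at $v$, and collect the labels of all their leaves that are copies of leaves in $E(v)$.
\item A \emph{coin} that equals $1$ with probability $\gamma$.
\item \emph{Tests} $j=0,\ldots,R-1$. Test $j$ averages the root bit $Y_j$ over $N$ fresh random configurations at $v$. It is \emph{positive} if the average is at least $(\lambda_{j+1}+\lambda_{j+2})/2$.
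\end{itemize}
Let $j^*$ be the first positive test, or $R$ if there is none. Let $Z$ be a further bit that equals $1$ with probability $\lambda_R/\lambda_{j^*}$. Then
\begin{equation}\label{eq:process}
X_r(o)=\begin{cases}
Y_r(o)&\text{if $o$ is inactive},\\
1&\text{if $o$ is active and its coin is $1$},\\
Y_r(o)&\text{if $o$ is active, its coin is $0$, and $r\le j^*$},\\
Y_{j^*}(o)\,Z&\text{if $o$ is active, its coin is $0$, and $r>j^*$}.
\end{cases}
\end{equation}
The last case is freezing. By induction, $X_r(o)$ and $Y_r(o)$ are non-increasing in $r$, and hence so is $s_r(v)$.

Call test $j$ \emph{wrong} if it is positive while $s_j(v)\le\lambda_{j+2}$, or negative while $s_j(v)\ge\lambda_{j+1}$. Its threshold is at distance at least $\eta\delta/2$ from both values. By Hoeffding's inequality and a union bound, some test of $o$ is wrong with probability at most $\gamma/n$. If none is wrong, then
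\begin{equation}\label{eq:tests}
s_r(v)\le\lambda_r\ \text{ for all }r\le j^*,\qquad\text{and}\qquad
\delta\le s_{j^*}(v)\frac{\lambda_R}{\lambda_{j^*}}\le\lambda_R\ \text{ if }j^*<R.
\end{equation}
Indeed, $s_0(v)\le1=\lambda_0$. For $1\le r\le j^*$, test $r-1$ is negative, so $s_r(v)\le s_{r-1}(v)<\lambda_r$. If $j^*<R$, then test $j^*$ is positive, so $s_{j^*}(v)>\lambda_{j^*+2}$.

Finally, for internal $v$, let $e_v=f_v[L_S\cap E(v)]$ and let $\kappa_v$ be the probability that a copy of $v$ is active. By \eqref{eq:hit} and the choice of $K$,
\begin{equation}\label{eq:kappa}
\kappa_vc_v\le Ke_v,\qquad
1-\kappa_v\le\exp\Big(-\frac{K\delta_0e_v}{2c_v}\Big)\le\Big(1+\frac{2e_v}{\eta\lambda_Rc_v}\Big)^{-1}.
\end{equation}

\subsection{Bias of the Process}
We show that $c_{v_0}p_R(v_0)/\delta$ is close to $f_{v_0}[L_S]$.
\begin{lemma}\label{lem:upper}
$c_{v_0}p_R(v_0)\le(1+8\eta)\,\delta f_{v_0}[L_S]$.
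\end{lemma}
\begin{proof}
We treat all rounds at once through
\[
U(v)=c_v\max_{0\le r\le R}\frac{p_r(v)}{\lambda_r},\qquad \tilde U(v)=c_v\max_{0\le r\le R}\frac{s_r(v)}{\lambda_r}.
\]
Both are at most $c_v/\lambda_R$. At a leaf, $U(v)\le f_v[L_S]$, since $\delta\le\lambda_R$.

\smallskip\noindent\emph{Step 1: flow is nearly conserved.} Let $v$ be internal. Condition on the probe, coin and tests of the root copy; these are independent of its input bits. Outside the second case of \eqref{eq:process}, $X_r=1$ has probability $s_r(v)$ or $s_{j^*}(v)\lambda_R/\lambda_{j^*}$. Both are at most $\lambda_r\tilde U(v)/c_v$. The second case has probability $\gamma\kappa_v$, and $\gamma\kappa_vc_v/\lambda_R\le\eta e_v/J$ by \eqref{eq:kappa}. Also, given the configuration, the outputs of the children are independent, so \eqref{eq:up} applies with $\pi(T')=\Pr[X_r=1\mid T']$. Therefore
\begin{equation}\label{eq:conserve}
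U(v)\le\frac\eta Je_v+\tilde U(v),\qquad \tilde U(v)\le\sum_{u\in\ch(v)}U(u).
\end{equation}

\smallskip\noindent\emph{Step 2: input comes from the boundary or the exits.} We claim that, for internal $v$,
\begin{equation}\label{eq:split}
\tilde U(v)\le\sum_{w\in B(v)}U(w)+\frac{2e_v}{\lambda_R}.
\end{equation}
Let $E=L_S\cap E(v)$, and let $\Sigma(u)$ be the sum of $U(w)$ over the nodes $w\in B(v)$ in the subtree of $u$. We show from the bottom up that $U(u)\le\Sigma(u)+g_u[E]/\lambda_R$ whenever $u$ is in $B(v)$ or inner to $v$. This is immediate on $B(v)$ and on inner leaves. Let $u$ be internal and inner to $v$. If $g_u[E]=c_u$, use $U(u)\le c_u/\lambda_R$. Otherwise, (F3) gives $f_u[E\cap E(u)]=e_u$, and the bound follows from \eqref{eq:conserve} and the bound for the children of $u$. The same two cases at $v$ give $\tilde U(v)\le\Sigma(v)+g_v[E]/\lambda_R$. By Lem.~\ref{lem:exit}, $g_v[E]\le2f_v[E]=2e_v$, which proves \eqref{eq:split}.

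\smallskip\noindent\emph{Step 3: every capacity is nearly respected.} We show by induction that $U(v)\le(1+2\eta)\bar c_v$. This is clear at leaves, so let $v$ be internal. Given that the root copy is active, \eqref{eq:tests} shows that $X_r=1$ has probability at most $\gamma+\gamma/n+\lambda_r\le(1+\eta)\lambda_r$. Given that it is inactive, $X_r=Y_r$. By \eqref{eq:split}, (F1) and the induction hypothesis,
\begin{align*}
U(v)&\le\kappa_v(1+\eta)\bar c_v+(1-\kappa_v)\Big(1+2\eta+\frac{2e_v}{\lambda_Rc_v}\Big)\bar c_v\\
&=\Big(1+\eta+\eta(1-\kappa_v)\Big(1+\frac{2e_v}{\eta\lambda_Rc_v}\Big)\Big)\bar c_v\ \le\ (1+2\eta)\bar c_v,
\end{align*}
where the last inequality is \eqref{eq:kappa}.

\smallskip\noindent\emph{Step 4.} By Step 3 and \eqref{eq:conserve}, induction gives $U(v)\le(1+2\eta)(1+\eta)g_v[L_S]$ for all $v$. With Lem.~\ref{lem:exit} and $\lambda_R=(1+\eta)^2\delta$, we get
\[
c_{v_0}p_R(v_0)\le\lambda_RU(v_0)\le(1+2\eta)(1+\eta)^4\,\delta f_{v_0}[L_S].
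\]
The factor is at most $1+8\eta$ for $\eta\le1/10$. \qed
\end{proof}

\begin{lemma}\label{lem:lowerbias}
$c_{v_0}p_R(v_0)\ge\delta\big(f_{v_0}[L_S]-2\eta c_{v_0}\big)$.
\end{lemma}
\begin{proof}
Let $W(v)=\int\omega(T)\Pr[X_R=1\mid T]\,d\mu_v(T)$, where $X_R$ is taken at the root of $T$. At a leaf, $W(v)=\delta f_v[L_S]$. For internal $v$, put $W_0=\min\{\delta c_v,\sum_{u\in\ch(v)}W(u)\}$.

Condition on the probe, coin and tests of the root copy, and consider the corresponding conditional value of the integral. If $X_R=Y_R$, this value is at least $W_0$, by \eqref{eq:down} and $\delta\le\delta_0$. If the copy is active with coin $1$, it is at least $c_v$. If the copy freezes and no test is wrong, it is at least $\delta c_v$, by \eqref{eq:tests} and $\omega\ge1$. The remaining case requires an active copy with a wrong test, which has probability at most $\kappa_v\gamma/n$. Hence $W(v)\ge W_0-\delta\gamma\kappa_vc_v/n$, and induction gives
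\[
W(v_0)\ge\delta f_{v_0}[L_S]-\frac{\delta\gamma}{n}\sum_{v\text{ internal}}\kappa_vc_v .
\]
Each $e_v$ is at most the total capacity of the leaves in $E(v)$. So by \eqref{eq:kappa}, (F2) and \eqref{eq:regular}, the last sum is at most $KJm_{v_0}\le KJnc_{v_0}$. As $\gamma KJ\le\eta$, we obtain $W(v_0)\ge\delta(f_{v_0}[L_S]-\eta c_{v_0})$. The lemma follows from $c_{v_0}p_R(v_0)\ge e^{-\eta}W(v_0)\ge(1-\eta)W(v_0)$ and $f_{v_0}[L_S]\le c_{v_0}$. \qed
\end{proof}

\subsection{Query Cost of the Process}
Configurations and probes do not depend on $S$, so drawing them costs no queries. Given a list $\mathcal F$ of configurations with their probes, Alg.~\ref{alg:eval} computes the OR of $X_r$ over their roots. It draws coins and runs tests only when it needs them.

\begin{algorithm}[ht]
\caption{$\textsc{Eval}(r,\mathcal F)$}\label{alg:eval}
\begin{algorithmic}[1]
\Loop
\State Find the first active copy $o$ of $\mathcal F$ in preorder; if there is none, \Return $0$.
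\State If the coin of $o$ is $1$, \Return $1$.
\State Let $\mathcal F_o$ list the subtrees of the children of $o$.
\State Replace $\mathcal F$ by the list of its maximal subtrees that follow the subtree of $o$ in preorder.
\If{$o$ is not a leaf}
\State Run tests $0,\ldots,r-1$ of $o$; test $j$ makes $N$ calls $\textsc{Eval}(j,\cdot)$.
\State If none is positive, put $\mathcal F_o$ at the front of $\mathcal F$.
\State Otherwise, \Return $1$ if $Z=1$ and $\textsc{Eval}(j^*,\mathcal F_o)=1$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cost}
A bit with mean $p_R(v_0)$ can be sampled with $\exp\big(O(\eta^{-1}\ln^2(\eta^{-1}\ln6n))\big)$ OR queries in expectation.
\end{lemma}
\begin{proof}
All copies before $o$ in preorder are inactive. An inactive ancestor of $o$ passes on the OR of its children, and a subtree with no active copy outputs $0$. The required OR is therefore that of $X_r(o)$ and of the outputs of the subtrees kept in line 5. The other lines evaluate $X_r(o)$ according to \eqref{eq:process}. So the algorithm is correct, and we apply it with $r=R$ to a random configuration at $v_0$.

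For line 2, order the elements that appear in probes by the first copy whose probe contains them. The first element of $S$ in this order identifies $o$. Binary search over prefixes finds it, or shows that there is none, with $b=\lceil\log_2(n+1)\rceil$ queries.

Each iteration ends the call with conditional probability at least $\gamma$, since it either finds no active copy or draws a fresh coin. The expected number of iterations is thus at most $1/\gamma$, for all $\mathcal F$, probes and $S$. An iteration makes at most $RN+1$ recursive calls. All of them have a smaller round index and use coins and tests that have not been examined. By induction on $r$, the expected number of queries is at most $b\,((RN+2)/\gamma)^{r+1}$.

Let $\Lambda=\eta^{-1}\ln6n$. Each of $b$, $R$, $N$ and $1/\gamma$ is $\Lambda^{O(1)}$, and $R=O(\eta^{-1}\ln\Lambda)$. \qed
\end{proof}

\subsection{From Additive to Relative Error}\label{app:relative}
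Let $f\in\D$ and $\eta=\eps/100$, and take $f'$ from Lem.~\ref{lem:tree}(a). Order $V$ by singleton value and find $a=\max_{i\in S}f'(\{i\})$ by binary search. If $S$ is empty or $a=0$, return $0$. Otherwise $a\le f'(S)\le na$ by \eqref{eq:single}.

For each $\tau=2^ta$ with $0\le t\le\lceil\log_2n\rceil+2$, take the tree of Lem.~\ref{lem:tree}(b) for $\min\{f',\tau\}$. By Lems.~\ref{lem:upper} and~\ref{lem:lowerbias}, $c_{v_0}p_R(v_0)/\delta$ is within $8\eta\tau$ of $\min\{f'(S),\tau\}$. Average $O((\eta\delta)^{-2}\log n)$ bits from Lem.~\ref{lem:cost} and multiply by $c_{v_0}/\delta$. With probability at least $5/6$, the resulting estimates satisfy $|\hat a_\tau-\min\{f'(S),\tau\}|\le9\eta\tau$ for all $\tau$.

Return $\hat a_\tau$ for the smallest $\tau$ with $\hat a_\tau\le\tau/2$. On the event above, every $\tau\ge4f'(S)$ qualifies, so the chosen $\tau$ exists and is at most $8f'(S)$. It also satisfies $\min\{f'(S),\tau\}\le\tau/2+9\eta\tau<\tau$, so this minimum is $f'(S)$. The output is thus within $72\eta f'(S)$ of $f'(S)$, and hence within $\eps f(S)$ of $f(S)$.

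Finally, abort once the number of queries exceeds six times our bound on its expectation. By Markov's inequality this adds at most $1/6$ to the failure probability. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Number the elements so that $f(\{1\})\ge\dots\ge f(\{n\})$. Take the median of $O(\log(n/\eps))$ runs of the algorithm of Thm.~\ref{thm:query} with accuracy $\eps/4$, so that it fails with probability at most $\eps/(4n)$. Let $Q'$ bound its number of queries. Let $\xi_j(S)$ be its output clipped to $[f(\{j\}),nf(\{j\})]$. For $j=\min S$, this interval contains $f(S)$ and has length at most $nf(S)$, by \eqref{eq:single}. So $|\E\,\xi_j(S)-f(S)|\le\eps f(S)/2$.

As in Newman's argument \cite{newman}, draw $M=\lceil8n^2(n+2)/\eps^2\rceil$ random seeds and let $\bar\xi_j$ be the average of $\xi_j$ over them. By Hoeffding's inequality and a union bound over the $2^n$ sets, the seeds can be fixed so that $|\bar\xi_{\min S}(S)-f(S)|\le3\eps f(S)/4$ for all $S\neq\emptyset$. Therefore
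\[
\hat f=\sum_{j=1}^nx_jq_j,\qquad\text{where } q_j=\chi_{\{1,\ldots,j-1\}}\,\bar\xi_j,
\]
satisfies \eqref{eq:est} with error $3\eps/4$.

(a) For a fixed seed, $\xi_j$ is a decision tree of depth at most $Q'$. A tree that first queries $A$ and continues with $D_0$ or $D_1$ equals $\chi_AD_0+D_1-\chi_AD_1$, and $\chi_A\chi_B=\chi_{A\cup B}$ on $\{0,1\}^n$. By induction, $\xi_j$ is a sum of at most $3^{Q'}$ terms, each with a coefficient of absolute value at most $nf(\{j\})$. Since $x_j=1-\chi_{\{j\}}$, the polynomial $\hat f$ has at most $2nM3^{Q'}$ terms.

(b) The coefficients of $q_j$ have absolute sum at most $3^{Q'}nf(\{j\})$. Take $\varphi$ from Lem.~\ref{lem:or}(a) with $\zeta=\eps/(4n^23^{Q'})$. Replace each term $\chi_A$ of each $q_j$ by $\varphi(\sum_{i\in A}x_i)$, and keep the factors $x_j$ exact. For $|S|\le k$, this changes $\hat f(S)$ by at most
\[
\textstyle\sum_{j\in S}\zeta\,3^{Q'}nf(\{j\})\le\eps f(S)/4 .
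\]
The new degree is $O\big(\sqrt{k(Q'+\log(n/\eps))}\big)$.

By App.~\ref{app:query}, $Q'=\exp\big(O(\eps^{-1}\ln^2(\eps^{-1}\ln 6n))\big)$, so both bounds hold for large enough $C_0$. \qed

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}
\begin{lemma}\label{lem:signed}
For all $d$ and $\eps$ there is a $C\ge1$, independent of $n$, such that every $f\in\D_d$ admits coverage functions $g_+,g_-$ with $|g_+-g_--f|\le\eps f$ and $g_++g_-\le Cf$.
\end{lemma}
\begin{proof}
Functions in $\D_0$ are coverage functions. For fixed $\eps$ and $C$, the property is preserved by non-negative combinations and, by compactness, by limits. By \eqref{eq:trunc} and scaling, it suffices to treat $\min\{f,1\}$, where $f$ has the property with error $\eps/3$ and constant $C$.

Write $s=g_+(S)$ and $t=g_-(S)$. These lie in the cone $\{s,t\ge0:\ s+t\le2C(s-t)\}$. Let $\Omega$ be the closure of the image of this cone under $(u,v)=(e^{-s},e^{-t})$. The function $\Phi=\min\{s-t,1\}$ is continuous on $\Omega$, because $t\le s$ and $\Phi=1$ for $s\ge2C$. Let $\psi(s)$ be continuous, equal to $1$ for $s\le1/2$ and to $0$ for $s\ge1$. Then $\Phi=(1-u)a-(1-v)b$, where
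\[
a=\frac{\psi s+(1-\psi)\Phi}{1-u},\qquad b=\frac{\psi t}{1-v}
\]
extend continuously to $\Omega$. By the Weierstrass theorem, replace $a$ and $b$ by polynomials in $u,v$ that are within $\theta=\eps/(12C)$ of them on $\Omega$. This gives a polynomial $\hat\Phi$, depending only on $C$ and $\eps$, with $\hat\Phi(1,1)=0$ and
\[
|\hat\Phi-\Phi|\le\theta\big((1-u)+(1-v)\big)\le2\theta\min\{s+t,1\}\le\eps\Phi/3 .
\]
As $\Phi$ is within a factor $1\pm\eps/3$ of $\min\{f,1\}$, $\hat\Phi$ is within a factor $1\pm\eps$ of it.

Since $\hat\Phi(1,1)=0$, we can write $\hat\Phi=\sum_{j,l}\beta_{jl}(1-u^jv^l)$. Each $1-u^jv^l$ equals $1-e^{-g}$ for the coverage function $g=jg_++lg_-$, and is itself a coverage function. Indeed, if $g=\sum_Aa_A(1-\chi_A)$, then $1-e^{-g(S)}$ is the probability that $S$ meets a union in which each $A$ is included independently with probability $1-e^{-a_A}$. Moreover, $1-u^jv^l\le(j+l)C\min\{f,1\}$. Grouping the $\beta_{jl}$ by sign completes the induction. \qed
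\end{proof}
Apply Lem.~\ref{lem:signed} with error $\eps/2$. It remains to sparsify $g_+$ and $g_-$ with relative error $\theta=\eps/(2C)$, which we do by importance sampling as in \cite{sketch}.

Let $g=\sum_{A\ne\emptyset}a_A(1-\chi_A)$, summing over positive $a_A$, and put $b_A=\min_{i\in A}g(\{i\})$. Then $\sigma=\sum_Aa_A/b_A\le\sum_i\sum_{A\ni i}a_A/g(\{i\})\le n$. Draw $A$ with probability $a_A/(\sigma b_A)$. The variable $\sigma b_A(1-\chi_A(S))$ has mean $g(S)$ and lies in $[0,ng(S)]$. By the multiplicative Chernoff bound and a union bound over $S$, some average of $O(n^2/\theta^2)$ draws is within $\theta g$ of $g$ everywhere. \qed

\section{Proof of Theorem~\ref{thm:lower}(b)}\label{app:lower}
We may assume that $16$ divides $n$, by making the remaining elements loops. Let $r=n/2$ and $t=n/16$. Two random $r$-sets share more than $r-2t=3n/8$ elements with probability $2^{-\Omega(n)}$. So there is a family $\mathcal A$ of $2^{\Omega(n)}$ sets of size $r$ whose pairwise intersections have size at most $r-2t$. For $\mathcal B\subseteq\mathcal A$, let
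\[
f_{\mathcal B}(S)=\min\Big\{|S|,\ r,\ \min_{A\in\mathcal B}\big(r-t+|S\setminus A|\big)\Big\}.
\]
This is the rank function of a split matroid \cite{berczi}; we include the check.

The function is integral, monotone and at most $|S|$. It is the minimum of $\beta(A)+|S\setminus A|$ over $A\in\mathcal B\cup\{\emptyset,V\}$, where $\beta(\emptyset)=0$, $\beta(V)=r$, and $\beta=r-t$ on $\mathcal B$. Let $A,A'$ be minimizers for $S,S'$. Counting element by element,
\[
|(S\cap S')\setminus(A\cap A')|+|(S\cup S')\setminus(A\cup A')|\le|S\setminus A|+|S'\setminus A'|.
\]
If $A$ and $A'$ are nested, this gives submodularity at once. Otherwise they are distinct members of $\mathcal B$, and submodularity follows from $f_{\mathcal B}(S\cup S')\le r$ and $f_{\mathcal B}(S\cap S')\le|S\cap S'|\le r-2t+|(S\cap S')\setminus(A\cap A')|$.

For $A\in\mathcal A$, the value $f_{\mathcal B}(A)$ is $7r/8$ if $A\in\mathcal B$, and $r$ otherwise. So for a $\frac1{20}$-estimator $\hat f$, the numbers $\hat f(A)-0.93r$ are non-zero and their signs determine $\mathcal B$.

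Suppose every $f_{\mathcal B}$ has such an estimator with at most $M$ terms. There are at most $2^{nM}$ choices of terms. For each choice, the signs are determined by a cell of an arrangement of at most $|\mathcal A|$ hyperplanes in $\reals^M$, and there are at most $(|\mathcal A|+1)^M\le2^{nM}$ cells. Hence $2^{|\mathcal A|}\le2^{2nM}$, and some $f_{\mathcal B}$ requires $|\mathcal A|/(2n)=2^{\Omega(n)}$ terms. On $\{0,1\}^n$, a polynomial of degree $d$ is a combination of $\sum_{i\le d}\binom ni$ terms, so the same function requires degree $\Omega(n)$. \qed

\end{document}
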